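# AVERAGE COST CONTROL OF THE M/M/1 QUEUE WITH GENERAL SWITCHING COSTS: STRUCTURE AND PSPACE-HARDNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider an M/M/1 queue with m actions, each consisting of an arrival rate, a service rate and a usage cost. The rate pairs are ordered from slow to fast, and the fastest is stable. Changes of action are charged by an arbitrary nonnegative matrix that satisfies the triangle inequality. For any nondecreasing holding cost of polynomial growth, we show that there is an average optimal policy with $2^{O(m\log m)}$ thresholds, whatever the numerical data. Exponential growth is unavoidable. With a linear holding cost and symmetric switching costs, every optimal stationary policy may have to use one action on $2^{\Omega(m)}$ separate intervals of queue lengths in steady state. For a linear holding cost, with the data and the tolerance written in binary, we prove that approximating the minimum average cost is PSPACE-hard and can be done in polynomial space. Finding the optimal action at one given state is also PSPACE-hard. The lower bounds need only one arrival rate and two distinct service rates.

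**Key Words:** M/M/1 queue, birth and death process, switching costs, hysteretic policy, Markov decision process, computational complexity.

## 1. Introduction

The operator of an M/M/1 queue selects its arrival and service rates from a finite list, and pays for the rates in use and for the customers present. Serfozo [15] showed that, for ordered rates and convex increasing holding costs, it is optimal to work through the list monotonically as the queue grows. A policy is then a list of $m-1$ thresholds. He closed by pointing to the problem in which a change of rates also has a cost.

Lu and Serfozo [8] solved that problem for submodular switching costs that satisfy some further conditions; see also Hipp and Holzbaur [5] and Kitaev and Serfozo [6]. The optimal policy is then monotone and hysteretic, and each action is retained on one interval of queue lengths. But a set-up charge, or a discount for making two changes together, can destroy submodularity. What does an optimal policy look like for a general matrix of switching costs, and can it be found efficiently? We address both questions for the average cost criterion.

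In Section 3 we identify the structure that remains. There are at most $2m^4$ exceptional queue lengths, and between visits to them an optimal policy never returns to an action that it has left. The number of its thresholds is at most $2^{O(m\log m)}$. These results require ordered rates, a stable action, the triangle inequality, and a nondecreasing holding cost of polynomial growth.

In Sections 4–6 the holding cost is linear. Section 4 constructs queues in which exponentially many thresholds are needed in steady state. The queue lengths at which one action is used form a finite stage of the Cantor set. Section 5 uses these queues to evaluate quantified Boolean formulas, and Section 6 gives an algorithm that runs in polynomial space. Together they show that the problem of locating the minimum cost, to a tolerance written in binary, is PSPACE-complete. The hard instances have exponentially large thresholds and exponentially small tolerances. They do not rule out efficient coarse approximations, or simple policies for special matrices such as a single fixed charge.

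The closest structural work on general switching costs concerns Brownian motion. Following Chernoff and Petkau [2], the papers [9] and [10] treat drift control with changeover costs by means of control bands and linear programming. Vande Vate [18] obtains one band per drift rate for proportional changeover costs. Without switching costs, Stidham and Weber [16] showed that a monotone holding cost can replace a convex one under the average criterion.

Earlier complexity results use richer dynamics than ours. They concern multiclass networks [12], or decision processes with a horizon or counter and a freely designed transition graph [1], [13]. Walks with longer steps can have aperiodic optimal policies [4]. Here there is one queue, its steps are $\pm1$, and only the controller can change the action. We borrow two ideas: replacing a universal quantifier by a coin toss, from Papadimitriou [11], and storing a truth assignment in the digits of one number, as Fearnley, Ibsen-Jensen and Savani [3] do for two-player timed games.

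## 2. Preliminaries

The actions are $1,\dots,m$. As in [15], their rates satisfy

$$\lambda_1\ge\dots\ge\lambda_m>0,\qquad 0<\mu_1\le\dots\le\mu_m,\qquad \lambda_m<\mu_m. \tag{2.1}$$

We call the queue length the *level*. At level $i$, action $a$ costs $c_a+h(i)$ per unit time. Here $c_a\ge0$, and $h$ is nonnegative, nondecreasing and bounded by a polynomial. A change from $a$ to $b$ costs $K(a,b)\ge0$, where

$$K(a,a)=0,\qquad K(a,b')\le K(a,b)+K(b,b').$$

The triangle inequality is no restriction when several changes may be made at one instant.

We use the equivalent random walk obtained by uniformization [7], with $\Lambda=\lambda_1+\mu_m$. In state $(i,a)$ an action $b$ is selected and the cost $K(a,b)+(c_b+h(i))/\Lambda$ is paid. The next state is $(i+1,b)$ with probability $\lambda_b/\Lambda$, it is $((i-1)^+,b)$ with probability $\mu_b/\Lambda$, and otherwise it is $(i,b)$.

The average cost of a policy is $\Lambda$ times the upper limit of its expected cost per step. A policy is *optimal* if it minimizes this cost, among all history dependent policies, from every initial state. A *stationary* policy is a map $b=f(i,a)$.

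Write $\nabla W(i,a)=W(i,a)-W(i-1,a)$, with $\nabla W(0,a)=0$. The *slacks* of a pair $(\gamma,W)$ are

$$s(i,a)=c_a+h(i)-\gamma+\lambda_a\nabla W(i+1,a)-\mu_a\nabla W(i,a),$$

$$r(i,a,b)=K(a,b)+W(i,b)-W(i,a).$$

These belong to the two kinds of *move*: running $a$ at level $i$, and switching from $a$ to $b$ at level $i$. A move is *tight* if its slack is zero.

**Proposition 2.1.** The minimum average cost $g^*$ does not depend on the initial state. There is a function $V$, with $V(0,m)=0$, such that all slacks of $(g^*,V)$ are nonnegative and each $(i,a)$ has an action $b$ with

$$r(i,a,b)=s(i,b)=0. \tag{2.2}$$

A stationary policy that always selects such a $b$ is optimal. If $h(i)=i$ and the data are rational, one can compute in polynomial time an integer $C\ge1$ with

$$g^*\le C,\qquad \max K\le C,\qquad 0\le\nabla V(i,a)\le Ci. \tag{2.3}$$

**Proof.** This is the usual vanishing discount argument, cf. [14]. The $\alpha$-discounted value $V_\alpha(i,a)$ is nondecreasing in $i$, by value iteration. It changes by at most $\max K$ when $a$ is changed.

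Let $T(i)<\infty$ be the expected cost of passing from $i$ to $i-1$ under action $m$. Then

$$0\le\nabla V_\alpha(i,a)\le T(i)+2\max K.$$

Also $\Lambda(1-\alpha)V_\alpha(0,m)$ is at most the average cost of always using $m$. Along some sequence $\alpha\to1$, this quantity therefore tends to a number $g^*$, and $V_\alpha-V_\alpha(0,m)$ tends to a function $V\ge-\max K$. The optimality equation becomes

$$V(i,a)=\min_b\{K(a,b)+V(i,b)+s(i,b)/\Lambda\}.$$

Taking $b=a$ gives $s\ge0$, and the triangle inequality gives $r\ge0$. Hence the minimizers are the solutions of (2.2). A policy of minimizers has average cost at most $g^*$, since $V$ is bounded below. No policy does better, by the Abelian inequality between discounted and Cesàro means.

When $h(i)=i$, the bounds (2.3) follow from

$$T(i)=\frac{c_m+i}{\mu_m-\lambda_m}+\frac{\lambda_m}{(\mu_m-\lambda_m)^2},\qquad g^*\le c_m+\frac{\lambda_m}{\mu_m-\lambda_m}.\qquad∎$$

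Define $f^*(i,a)=a$ if $s(i,a)=0$, and otherwise let $f^*(i,a)$ be the smallest solution of (2.2). After its initial decision this policy switches only when the level changes. It is therefore also optimal when decisions are confined to arrivals and service completions.

**Proposition 2.2.** Let $h(i)=i$.

(a) Let $f$ be a stationary policy, and let $\pi$ be an invariant law of its chain with finite mean level. Suppose $\nabla W(i,a)=O(i)$ and the differences $W(i,a)-W(i,b)$ are bounded. Then the average cost under $\pi$ is

$$\gamma+\sum_{i,a}\pi(i,a)\,[\Lambda r(i,a,f(i,a))+s(i,f(i,a))], \tag{2.4}$$

where the slacks are those of $(\gamma,W)$. This cost is at least $g^*$.

(b) Every optimal stationary policy has an invariant law with cost $g^*$ and mean level at most $g^*$.

(c) If two instances differ only in the $c_a$ and $\mu_a$, each by at most $\xi$, and (2.3) holds for both with the same $C$, then their minimum costs differ by at most $\xi(1+C^2)$.

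**Proof.** For bounded $W$, (2.4) says that $W$ has mean increment zero in equilibrium. In general apply this to $W(\min(i,k),a)$ and let $k\to\infty$, using dominated convergence. The choice $(\gamma,W)=(g^*,V)$ gives the last assertion of (a).

Under an optimal stationary policy the Cesàro averages of the laws of the state have bounded mean level. Any limit point is an invariant law, and its cost is at most $g^*$ by Fatou's lemma. This proves (b).

For (c), use the pair $(g^*,V)$ of one instance in (2.4) for the other. Then $r\ge0$ and $s(i,a)\ge-\xi(1+Ci)$. Apply (b), and then interchange the instances. ∎

## 3. The Structure of Optimal Policies

Throughout this section the slacks are those of $(g^*,V)$.

**Theorem 3.1.** Under the assumptions of Section 2, the optimal policy $f^*$ has the following properties.

(a) There is a set $E$ of at most $2m^4$ levels, including $0$, such that on each interval disjoint from $E$ the actions can be ranked so that every switch is to a better action.

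(b) The levels can be divided into at most $4m^4(6m^2)^m$ intervals, on each of which all the functions $f^*(\cdot,a)$ are constant.

Part (a) is a general form of hysteresis. However long the queue fluctuates between two consecutive levels of $E$, at most $m-1$ switches occur.

The functions $V(\cdot,a)$ need not be convex. The next result takes the place of convexity. Write $w_a(i)=\nabla V(i,a)$. If $r(i,a,b)=0$ and $i\ge1$, then $r(\cdot,a,b)$ has a minimum at $i$, and so

$$w_b(i)\le w_a(i),\qquad w_b(i+1)\ge w_a(i+1). \tag{3.1}$$

**Proposition 3.2.** For each action $a$ and real $\theta$, the sign of $w_a(i)-\theta$, taken in $\{-1,0,1\}$, changes at most $4m+2$ times on $i\ge1$.

**Proof.** Suppose $w_a(i)\le\theta<w_a(i+1)$, and let $b=f^*(i,a)$. By (3.1),

$$w_b(i)\le\theta<w_b(i+1),\qquad s(i,b)=0. \tag{3.2}$$

No action $b$ satisfies (3.2) at two levels $i<j$. For (3.2) at $j$ gives

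$$c_b+h(j)-g^*+(\lambda_b-\mu_b)\theta<0.$$

If $k\le j$ and $w_b(k)>\theta$, then $s(k,b)\ge0$ and $h(k)\le h(j)$ yield

$$\lambda_bw_b(k+1)\ge\mu_b\theta-c_b-h(j)+g^*>\lambda_b\theta.$$

Starting from $k=i+1$, we obtain $w_b(j)>\theta$, a contradiction.

Thus $w_a(i)\le\theta<w_a(i+1)$ holds at no more than $m$ levels. The same is true of $w_a(i)<\theta\le w_a(i+1)$, as is seen by lowering $\theta$ slightly for any finite set of such levels. The upward variation of the sign is therefore at most $2m$, and its downward variation is at most $2m+2$. ∎

**Proof of Theorem 3.1.** (a) Put $H_a(\theta)=c_a+(\lambda_a-\mu_a)\theta$. Let $\Theta$ be the set of points where two of these lines with different slopes meet. The points of $\Theta$ and the components of its complement are called *cells*. Each $H_a-H_b$ has a constant sign on each cell.

Let $E$ consist of $0$ and those $i\ge1$ for which $w_a(i)$ and $w_a(i+1)$ lie in different cells for some $a$. By Proposition 3.2,

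$$|E|\le1+(4m+2)\,m\binom m2\le2m^4.$$

Fix an interval $I$ disjoint from $E$. For each $a$, the numbers $w_a(i)$ and $w_a(i+1)$, $i\in I$, lie in one cell, the *cell of $a$*. Call $b$ *better* than $a$ if they have the same cell and $H_b<H_a$ there. This is a strict partial order. Define

$$\Gamma_{ab}(i)=c_a-c_b+(\lambda_a-\lambda_b)w_b(i+1)+(\mu_b-\mu_a)w_b(i).$$

By (2.1), the two coefficients here are both nonnegative or both nonpositive. Hence $\Gamma_{ab}(i)=H_a(\theta)-H_b(\theta)$ for some $\theta$ between $w_b(i)$ and $w_b(i+1)$. On $I$ it therefore has the sign of $H_a-H_b$ on the cell of $b$. Moreover, with $D=V(\cdot,b)-V(\cdot,a)$,

$$\Gamma_{ab}(i)=s(i,a)-s(i,b)+\lambda_a\nabla D(i+1)-\mu_a\nabla D(i). \tag{3.3}$$

Suppose $i\in I$, $s(i,a)>0$, and $b$ satisfies (2.2). The inequalities (3.1) force $a$ and $b$ to have the same cell. With (3.3) they also give $\Gamma_{ab}(i)>0$. Thus $b$ is better than $a$, and any ranking that extends the partial order proves (a).

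(b) Take the actions in the order of this ranking, best first. Let $J\subset I$ be an interval on which $f^*(\cdot,b)$ is constant for every $b$ preceding $a$. We shall divide $J$ into at most $6m^2$ intervals on which $f^*(\cdot,a)$ is constant.

Let $\mathcal R$ be the set of actions that are better than $a$ and have zero running slack throughout $J$. For $b,b'\in\mathcal R$, put $D=V(\cdot,b')-V(\cdot,b)$. By (3.3), the expression $\lambda_b\nabla D(i+1)-\mu_b\nabla D(i)$ has a constant sign on $J$. Thus one of the inequalities $\nabla D\ge0$ and $\nabla D\le0$ persists once it holds. So $D$ has at most two monotone pieces, and the sign of $D$ plus a constant changes at most four times.

We may consequently divide $J$ into at most $2m^2$ pieces on which the ordering of the numbers $K(a,b)+V(i,b)$, $b\in\mathcal R$, is fixed, including ties. When $s(i,a)>0$, the solutions of (2.2) lie in $\mathcal R$ and are exactly the minimizers of these numbers. Hence, on each piece, $f^*(\cdot,a)$ takes at most one value $b$ other than $a$.

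The levels of the piece where it takes the value $b$ form an interval. Otherwise there are levels $i$ and $j\ge i+2$ at which it is $b$, with the value $a$ at all levels in between. Let $D=r(\cdot,a,b)\ge0$. Since $D(i)=0$, we have $\nabla D(i+1)\ge0$. Now (3.3) and $\Gamma_{ab}>0$ give $\nabla D(k)>0$ for $i+2\le k\le j$. This contradicts $D(j)=0$.

Each piece thus needs at most three intervals. By induction, $I$ needs at most $(6m^2)^m$. There are at most $2m^4$ maximal intervals $I$ and at most $2m^4$ levels in $E$. ∎

## 4. Optimal Policies with Exponentially Many Thresholds

Call an instance a *two-speed queue* if its data are rational, $h(i)=i$, all arrival rates are $1$, all service rates are $1$ or $2$, and $K$ is a metric. Actions with the same speed can be viewed as different contracts for the same service.

**Theorem 4.1.** For each $n\ge1$ there is a two-speed queue with $4n+4$ actions, computable in time polynomial in $n$, with the following property. Every optimal stationary policy has a positive recurrent class in which the levels where one particular action is used form $2^n$ intervals, no two of them adjacent.

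We shall build the costs together with a pair $(g,W)$ whose tight moves are known exactly. During the construction, switches are made along the edges of a connected undirected graph with costs $k(a,b)=k(b,a)$, and slacks are computed with $k$ in place of $K$. We say that $(g,W)$ has *margin* $\eta>0$ if every edge cost is at least $\eta$, and every slack is either zero or at least $\eta$.

The basic operation is to *split* an action $Z$ with rates $(1,1)$ into several actions with the same rates. Each edge $\{b,Z\}$ is replaced by edges from $b$ to some of the new actions, and *internal* edges are placed between new actions. We choose numbers $\tilde c_a$ and functions $v_a$ for the new actions, and numbers $\tilde k$ for the new edges. Then we set

$$c_a=c_Z+\delta\tilde c_a,\qquad W(i,a)=W(i,Z)+\delta v_a(i),\qquad k=k_{\rm old}+\delta\tilde k.$$

The number $g$ is unchanged. Put $v_b=0$ for the old actions, and give internal edges old cost and old slack zero. The slack of a new move is then its old slack plus $\delta$ times its *local slack*, which is

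$$\tilde c_a+v_a(i+1)+v_a((i-1)^+)-2v_a(i)\qquad\text{or}\qquad \tilde k(a,b)+v_b(i)-v_a(i).$$

**Proposition 4.2.** Suppose the old margin is $\eta$, the $\tilde c$, $v$ and $\tilde k$ are bounded in absolute value by $R\ge1$, and $\tilde k\ge1$ on internal edges. Let $0<\xi\le1$, and suppose each move with old slack zero has local slack zero or at least $\xi$. Then $\delta=\eta/(10R)$ gives margin $\delta\xi$. A new move is tight exactly when its old and local slacks both vanish.

**Proof.** Local slacks are at most $5R$ in absolute value. Positive old slacks and edge costs therefore remain at least $\eta/2$. The hypotheses cover all the other cases. ∎

**The initial queue.** Put $\nu=3^n$, $N=6\nu$, $g=4\nu+1$ and

$$D(i)=-\tfrac12(i-2\nu-\tfrac12)(i-N-\tfrac12).$$

On the integers $|D|>2$, and $D(i)>0$ exactly when $2\nu<i\le N$. We begin with a slow action $S$ and a fast action $F$, where

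$$\mu_S=1,\quad c_S=0,\qquad \mu_F=2,\quad c_F=g-1-D(0).$$

The sequences $x(i)=ig-i(i-1)/2$ and $y(i)=i+c_F-g+1$ satisfy $x-y=D$ and

$$i-g+x(i+1)-x(i)=0,\qquad c_F+i-g+y(i+1)-2y(i)=0. \tag{4.1}$$

Let $d(i)=\sum_{2\nu<j\le i}D(j)$ for $2\nu\le i\le N$, and put $\kappa=d(N)$. Extend $d$ by the value $1$ below $2\nu$ and the value $\kappa-1$ above $N$. Set $k(S,F)=\kappa/2$, and define $W$, up to a constant, by the consistent requirements

$$W(i,S)-W(i,F)=d(i)-\kappa/2,$$

$$\nabla W(i,S)=x(i)\ \ (i\le N),\qquad \nabla W(i,F)=y(i)\ \ (i>2\nu).$$

The switches $F\to S$ and $S\to F$ have slacks $d(i)$ and $\kappa-d(i)$. By (4.1), the running slacks of $S$ are the increments of $\nabla W(\cdot,S)-x$. This sequence vanishes up to $N$ and continues

$$-D(N+1)-1,\quad -D(N+2),\quad -D(N+3),\ \dots,$$

so these increments are at least $1$ from level $N$ on. The running slack of $F$ is $z(i+1)-2z(i)$, where $z=\nabla W(\cdot,F)-y$. Here $z(i)=D(i)$ below $2\nu$, $z(2\nu)=D(2\nu)+1$, and $z=0$ above $2\nu$. Since $z$ is nondecreasing, this slack is at least $-z(i)\ge1$ for $i\le2\nu$.

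The margin is thus $1$. The tight moves are: run $S$ below $N$, switch to $F$ at $N$, run $F$ above $2\nu$, and switch to $S$ at $2\nu$.

**Two preparatory splittings.** In both of these the functions $v_a$ are given on $[0,N]$ and vanish above $N$. We take $R=2N^2$ and $\xi=1/2$. Note that the local slacks in the two directions of an edge add up to $2\tilde k$.

First split $S$ into $Y$ and $S'$, both joined to $F$, with

$$v_Y(i)=13\nu^2-(i-\nu)^2+\tfrac12((\nu-i)^+)^2,\qquad v_{S'}=1,\qquad \tilde c_Y=2,\qquad \tilde c_{S'}=0,$$

$$\tilde k(Y,S')=13\nu^2-1,\qquad \tilde k(a,F)=v_a(N).$$

The local running slack of $Y$ is zero for $\nu<i<N$ and at least $1/2$ for $i\le\nu$. That of $S'$ is zero below $N$. Both switches to $F$ at $N$ remain tight. At $2\nu$, the switches $F\to Y$ and $F\to S'$ have local slacks $0$ and $2$. On $[0,N]$ the local slack of $Y\to S'$ is $(i-\nu)^2-\frac12((\nu-i)^+)^2$. This vanishes only at $\nu$ and is at most $25\nu^2$, so the reverse slack is at least $\nu^2-2$.

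Next split $S'$ into $Z$ and $M_0$. Join both to $F$, and only $Z$ to $Y$. Take

$$v_Z(i)=N^2+i,\qquad v_{M_0}(i)=i(i+1),\qquad \tilde c_Z=0,\qquad\tilde c_{M_0}=-2,$$

$$\tilde k(Z,M_0)=N^2,\qquad \tilde k(Y,Z)=-v_Z(\nu),\qquad\tilde k(a,F)=v_a(N).$$

Below $N$ the local running slacks vanish, except that $Z$ has local slack $1$ at level $0$. On $[0,N]$ the switches $Z\to M_0$ and $M_0\to Z$ have local slacks $i^2$ and $2N^2-i^2$. The inherited tight switches remain tight. Proposition 4.2 applies to both splittings.

**The recursive splitting.** Write $M_{-1}=F$. A *site* is a closed interval of levels with one end designated *inner* and the other *outer*. We give it the affine coordinate $t$ that is $0$ at the inner end and $18$ at the outer end. Its *entry point* is $t=3$. After stage $j$ the following will hold.

> $(P_j)$ There are $2^j$ disjoint sites of depth $j$, each of length $6\cdot3^{n-j}$. The neighbors of $Z$ are $M_{-1},\dots,M_j$ and some other actions, called its predecessors. The tight moves involving $Z$ are these. It runs in the interior of each site, is entered from a predecessor at the entry point, and switches to $M_j$ at the inner end. At the outer end it switches to one of $M_{-1},\dots,M_{j-1}$, called the *outer action* of the site.

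We have established $(P_0)$, with the site $[0,N]$ and the predecessor $Y$.

Each stage $j=1,\dots,n$ is declared to be a *chance* stage or a *choice* stage. At a chance stage we split $Z$ into $A_j$, $B_j^0$, $B_j^1$, $M_j$ and a new $Z$, and we call $A_j$ the *entry action*. At a choice stage we omit $A_j$, and both $B_j^0$ and $B_j^1$ are entry actions.

On a site of depth $j-1$, consecutive levels differ in $t$ by $1/\sigma$, where $\sigma=3^{n-j}$. Off these sites put $v_a=0$. On each of them use the following table, in which $\rho_a(t)$ is the distance from $t$ to $I_a$.

| $a$ | $I_a$ | $v_a-\frac12\rho_a^2$ | $\sigma^2\tilde c_a$ |
|---|---|---|---|
| $A_j$ | $[2,4]$ | $3000+60t-8t^2$ | $16$ |
| $B_j^0$ | $[0,5]$ | $2022+4t-t^2$ | $2$ |
| $B_j^1$ | $[0,13]$ | $1770+32t-t^2$ | $2$ |
| $Z$ | $[0,6]\cup[12,18]$ | $992+6\lvert t-9\rvert$ | $0$ |
| $M_j$ | $[0,18]$ | $(t-9)^2$ | $-2$ |

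At an interior level of a site, $\sigma^2$ times the local running slack is the average of $\sigma^2\tilde c_a+v_a''$ against the triangular density on $[t-1/\sigma,t+1/\sigma]$. The quantity being averaged is $0$ on $I_a$ and $1$ off it, apart from a positive point mass at $t=9$ for $Z$. So the local slack is zero in the interior of $I_a$, and at least $1/(2\sigma^2)$ at the other interior levels of the site.

The internal edges are listed next. The local slack of $a\to b$ is the third entry plus $\frac12(\rho_b^2-\rho_a^2)$.

| $a\to b$ | $\tilde k$ | main term | switching points |
|---|---|---|---|
| $A_j\to B_j^0$ | $1090$ | $7(t-4)^2$ | $4$ |
| $A_j\to B_j^1$ | $1258$ | $7(t-2)^2$ | $2$ |
| $B_j^0\to Z$ | $1001$ | $(t-5)^2+12(t-9)^+$ | $5$ |
| $B_j^1\to Z$ | $1001$ | $(t-13)^2+12(9-t)^+$ | $13$ |
| $Z\to M_j$ | $1001$ | $(\lvert t-9\rvert-3)^2$ | $6,\ 12$ |

Let $\Delta$ be the distance from $t$ to the switching points of the edge. These points lie in $I_a\cap I_b$, so $\rho_a\le\Delta$. The main term is at least $\Delta^2$. Hence the local slack vanishes at the switching points and is at least $\Delta^2/2\ge1/(2\sigma^2)$ at the other levels of the site. It is always less than $2000$, so the reverse switch has local slack greater than $1$. Off the sites both directions have local slack $\tilde k$.

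It remains to define the inherited edges; here $v_a$ is regarded as a function of $t$. Join each predecessor to each entry action $a$, with $\tilde k=-v_a(3)$. Join every new action $a$ to $M_{j-1}$ with $\tilde k=v_a(0)$, and to $M_{-1},\dots,M_{j-2}$ with $\tilde k=v_a(18)$. By $(P_{j-1})$, each inherited switch with old slack zero has local slack zero. Proposition 4.2 now applies with $R=4000$ and $\xi=1/(2\sigma^2)$.

Each site has two children. Child $0$ is $0\le t\le6$, with inner end $6$ and entry point $5$. Child $1$ is $12\le t\le18$, with inner end $12$ and entry point $13$. With these sites $(P_j)$ holds. A site of depth $j$ is named by a binary word $d_1\dots d_j$, and

$$\text{its outer action is } M_{j-1}\text{ if }d_j=0,\text{ and is some }M_l\text{ with }l\le j-2\text{ if }d_j=1. \tag{4.2}$$

After stage $n$, rename $Z$ as $M_{n+1}$ and call it the entry action of stage $n+1$. We have proved the following.

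**Proposition 4.3.** The pair $(g,W)$ has a margin $\eta\ge2^{-O(n^2)}$, and its tight moves are exactly these.

(i) $F$ runs above $2\nu$ and switches to $Y$ at $2\nu$. The action $Y$ runs for $\nu<i<N$, switches to $F$ at $N$, and switches to an entry action of stage $1$ at $\nu$. The action $M_0$ runs below $N$ and switches to $F$ at $N$.

(ii) On a site of depth $j-1$, $A_j$ runs for $2<t<4$, and switches to $B_j^1$ at $2$ and to $B_j^0$ at $4$. The action $B_j^d$ runs strictly between $t=0$ and the entry point of child $d$. At that entry point it switches to an entry action of stage $j+1$.

(iii) For $1\le j\le n+1$, $M_j$ runs in the interior of each site of depth $j-1$. The actions $M_j$, $A_j$ and $B_j^d$, where present, switch to $M_{j-1}$ at the inner end and to the outer action at the outer end.

To obtain a two-speed queue, let $K$ be the shortest path metric of the graph. Also add $1$ to $g$ and to every $c_a$, which makes the usage costs positive. All the data can be computed in polynomial time.

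The slack of a switch under $K$ is the least sum of edge slacks along a path. In the above list, every tight switch leads to an action that has no tight switch at the same level. Thus passing to $K$ preserves both the margin and the list of tight moves. The function $W$ satisfies the hypotheses of Proposition 2.2(a).

Call a state $(i,a)$ *bad* for a stationary policy $f$ if $b=f(i,a)$ fails to satisfy (2.2) for $(g,W)$. By (2.4), an invariant law $\pi$ with finite mean level has

$$\text{cost}\ \ge\ g+\eta\,\pi(\text{bad states}), \tag{4.3}$$

and its cost is $g$ if its support contains no bad state.

Every tight switch, other than $F\to Y$, moves forward in the sequence

$$Y,\ A_1,\ B_1^d,\ \dots,\ A_n,\ B_n^d,\ M_{n+1},\ M_n,\ \dots,\ M_0,\ F.$$

Here $\Lambda=3$. A stretch of tight running under a slow action lasts at most $3(N+1)^2$ steps on average, and $F$ needs three steps on average to lower the level by one. Starting from level $i$, the mean number of steps until the chain meets a bad state or next visits $(2\nu,F)$ is therefore at most

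$$3\,[\,i+N+m(N+1)^2\,]. \tag{4.4}$$

**Proof of Theorem 4.1.** Make every stage a chance stage, so that $m=4n+4$. Starting from $(2\nu,F)$, Proposition 4.3 supplies exactly one solution of (2.2) at each state that is reached. The resulting chain is positive recurrent by (4.4). Its mean level is finite, since only $F$ runs above $N$. Its cost is $g$, and so $g^*=g$ by (4.3) and Proposition 2.2.

Any optimal stationary policy has an invariant law of cost $g$. The support of this law contains no bad state. By (4.4) it contains $(2\nu,F)$, and hence the recurrent class just described. In that class both children of each site of depth less than $n$ are entered with positive probability. Thus $M_{n+1}$ is used at precisely the interior levels of the $2^n$ sites of depth $n$. ∎

## 5. Hardness of the Control Problem

We define the *cost problem* as follows. The input is an instance with rational data and $h(i)=i$, together with rationals $\gamma$ and $\varepsilon>0$, all written in binary. It is promised that either $g^*\le\gamma$ or $g^*\ge\gamma+\varepsilon$. One must decide which.

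**Theorem 5.1.**

(a) The cost problem is PSPACE-hard for two-speed queues. In particular, so is the exact question whether $g^*\le\gamma$.

(b) The cost problem is also PSPACE-hard when all arrival rates are $1$, $K$ is a metric, and $\mu_a$ and $c_a$ are strictly increasing in $a$.

(c) Given a two-speed queue and a state, it is PSPACE-hard to find an action that some optimal stationary policy selects in that state.

**Proof.** (a) Consider a formula

$$Q_1d_1\cdots Q_nd_n\ \varphi(d_1,\dots,d_n),$$

where the $Q_j$ are quantifiers and $\varphi$ is a nonempty disjunction of *terms*, each a conjunction of literals. Deciding its truth is PSPACE-complete. This is the theorem of Stockmeyer and Meyer [17], in the form obtained by negating a formula with a conjunctive matrix. The formula is true exactly when the existential player has a winning strategy in the game of choosing the $d_j$ in order.

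Carry out the construction of Section 4, with a choice stage for each $\exists$ and a chance stage for each $\forall$. Before taking shortest paths, make two changes.

First, for $1\le j\le n+1$, replace $M_j$ by one copy $M_j^T$ for each term $T$. The copies have the rates, usage cost and function $W$ of $M_j$. An edge between two copied actions is retained between copies with the same $T$. An edge with one copied end is retained for every copy.

Second, for $1\le j\le n$, add $\eta$ to the cost of the edge between $M_{j+1}^T$ and $M_l$ (or its copy $M_l^T$) in each of these cases:

- $l=j-1$, and $T$ requires $d_j=1$;
- $l\le j-2$, and $T$ requires $d_j=0$.

The margin is still $\eta$, and (4.3) and (4.4) still hold. By (4.2), the tight moves are the copies of those in Proposition 4.3, with one exception:

> (*) $M_{j+1}^T$ has no tight move at the outer end of a site $d_1\dots d_j$ whose last digit conflicts with $T$.

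In effect, the controller plays the game while descending through the sites. It names a term when it first enters a copied action, and the term is checked against the digits on the way back.

Suppose the formula is true. Starting from $(2\nu,F)$, follow tight moves and use a winning strategy at the choice stages. On passing from some $B_j^d$ to a copied action, select a term that is consistent with the word of the last site entered. Such a term exists, because that word extends to a winning play. These decisions depend only on the current state. Until $F$ is reached, the term is checked only against digits of that word, so (*) is never encountered. As in the proof of Theorem 4.1, we obtain $g^*=g$.

Now let $f$ be any stationary policy. Suppose that its decisions on the descent are not all tight, or that they do not form a winning strategy. We claim that, starting from $(2\nu,F)$, it meets a bad state before returning with probability at least

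$$p=\tfrac12\,78^{-n}.$$

Fix a play of the universal player that leads to a bad state or to an assignment falsifying $\varphi$. We follow the chain as long as no bad state has appeared. The action $Y$ reaches $\nu$ with probability $4/5$. At a chance stage, $A_j$ produces the desired digit with probability $1/2$. At either kind of stage, $B_j^d$ starts at $t\ge2$ and reaches the entry point of its child with probability at least $2/13$. The descent is thus completed, or a bad state is met, with probability at least $\frac45\,13^{-n}$.

At the end of the descent the policy names a term $T$, which conflicts with some digit $d_j$. The action $M_{n+1}^T$ starts at $t=3$ in its site, and each later copied action starts at $t=6$ or $12$ in its own site. So each leaves by a prescribed end with probability at least $1/6$. With probability at least $6^{-n}$, either a bad state intervenes, or the chain takes inner exits until it reaches $M_{j+1}^T$ and then arrives at the outer end. By (*) that state is bad. This proves the claim.

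If the formula is false, the claim applies to an optimal stationary policy. Let $\pi$ be the invariant law given by Proposition 2.2(b); its mean level is at most $C$. By (4.4), the mean number of steps needed to reach a bad state from $\pi$ is at most

$$H=3C+3\,[\,2N+m(N+1)^2\,](1+1/p).$$

By Markov's inequality, a bad state occurs among the first $2H+1$ states with probability at least $1/2$. By invariance, $\pi(\text{bad states})\ge1/(4H+2)$. Then (4.3) gives

$$g^*\ge g+\varepsilon,\qquad\text{where }\varepsilon=\eta/(4H+2).$$

The instance, $g$ and $\varepsilon$ are computable in polynomial time. This proves (a).

(b) Number the slow actions in order of usage cost. The action $F$ comes last and is the most expensive. For $a<m$, add $a\xi/m$ to both $\mu_a$ and $c_a$. For $0<\xi<1$ both sequences become strictly increasing. By Proposition 2.2(c), a number $\xi$ of polynomial bit length changes $g^*$ by at most $\varepsilon/3$. Use the bound $g+\varepsilon/3$ and the tolerance $\varepsilon/3$.

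(c) Given a quantified formula $\Psi$, write $\Psi$ and its negation in the form used in (a), on disjoint sets of variables. This takes polynomial time, using auxiliary variables. Let their matrices be $\varphi$ and $\varphi'$. Apply the construction to the formula with prefix $\exists d_1$, followed by the two prefixes, and with matrix

$$(d_1\wedge\varphi)\vee(\neg d_1\wedge\varphi'),$$

expanded into terms. This formula is true, and its only winning first move is the truth value of $\Psi$.

An optimal stationary policy $f$ has an invariant law whose support contains $(2\nu,F)$ and no bad state. By the claim in (a), its decisions form a winning strategy. Therefore $f(\nu,Y)$ is $B_1^1$ if $\Psi$ is true and $B_1^0$ if $\Psi$ is false. ∎

## 6. Computing the Minimum Cost in Polynomial Space

Truncating the queue and solving a linear program, as in [15], may require exponentially many variables. Theorem 3.1(a) allows us to store $V$ at only polynomially many levels and to recompute its other values when they are needed.

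**Theorem 6.1.** Given an instance with rational data and $h(i)=i$, and a rational $\varepsilon>0$, one can compute $g^*$ to within $\varepsilon$ in space polynomial in the binary length of the input. Consequently the cost problem is PSPACE-complete.

**Proof.** It suffices to achieve the error $3\varepsilon$. Take $C$ from (2.3), and let $L$ be the least even integer with

$$L\ge\max\{2C,\ 8C^2\Lambda/\varepsilon\}.$$

On $[0,L]$ we have $|V|\le\bar V=C(L+1)^2$.

A *candidate* consists of a number $\gamma\in[0,C]$, a set $E'\subset[0,L]$ of at most $2m^4+1$ levels that contains $0$ and $L$, and numbers $y(e,a)\in[-\bar V,\bar V]$ for $e\in E'$. It determines functions $U_0,\dots,U_m$ as follows. On $E'$ they all equal $y$. If $i$ lies strictly between consecutive levels $e<e'$ of $E'$, then $U_0(i,a)=\bar V$ and

$$U_j(i,a)=\min_{b,\ e\le l<i<u\le e'}\{K(a,b)+G+qU_{j-1}(u,b)+(1-q)U_{j-1}(l,b)\}. \tag{6.1}$$

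Here the queue is started at $i$ and run under $b$ until it reaches $l$ or $u$. The number $q$ is the probability that it stops at $u$, and $G$ is the expected integral of $c_b+h-\gamma$ up to that time.

Consider the candidate with $\gamma=g^*$, $y=V$ and $E'=(E\cap[0,L])\cup\{L\}$. We claim that it gives $U_m=V$. Since the slacks of $(g^*,V)$ are nonnegative, optional stopping and induction give $U_j\ge V$. On the other hand, $f^*$ uses only tight moves, and by Theorem 3.1(a) it reaches $E'$ after at most $m$ stretches of the kind in (6.1). Hence $U_m\le V$.

The numbers $q$ and $G$ can be approximated to polynomially many bits in polynomial time. Indeed, $q$ is given by the gambler's ruin formula. If $\lambda_b\ne\mu_b$, write this formula in powers of $\omega=\min(\lambda_b/\mu_b,\mu_b/\lambda_b)$. Its denominator is at least $1-\omega$, and the powers are found by repeated squaring with rounding. Also

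$$G=P(i)-qP(u)-(1-q)P(l),$$

where $P$ is a polynomial of degree at most three that solves $\lambda_b\nabla P(i+1)-\mu_b\nabla P(i)=\gamma-c_b-i$ for $i\ge1$.

The mean duration of a stretch is at most $L^2/\lambda_m$, so all values in (6.1) have at most exponential size. Restrict $\gamma$ and $y$ to multiples of $2^{-\beta}$, and evaluate each instance of (6.1) to accuracy $2^{-\beta}$ by depth-first recursion. The depth is $m$, so polynomial space suffices when $\beta$ is polynomial. Let $U$ be the resulting approximation to $U_m$.

We *accept* a candidate if the slacks of $(\gamma,U)$ and the increments of $U$ satisfy

$$s(i,a)\ge-\varepsilon,\qquad \Lambda r(i,a,b)\ge-\varepsilon,\qquad |\nabla U(i+1,a)|\le2C(i+1) \tag{6.2}$$

for all $i<L$ and all $a,b$. These tests can be made one at a time. The algorithm enumerates the candidates and returns the largest accepted $\gamma$.

If the exact candidate above is rounded, then

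$$|U-V|\le2^{-\beta}\,[\,1+m(1+L^2/\lambda_m)\,].$$

For a suitable polynomial $\beta$, it is therefore accepted and has $\gamma\ge g^*-\varepsilon$.

Conversely, suppose a candidate is accepted. Let $\pi$ be an invariant law of $f^*$ with cost $g^*$, and let $\pi_k$ be the probability of level $k$. Since $\sum k\pi_k\le C$, some $k$ with $L/2\le k<L$ has $k\pi_k\le2C/L$. Apply (2.4) to $\gamma$ and $W(i,a)=U(\min(i,k),a)$.

By (6.2), all switching slacks of $(\gamma,W)$ are at least $-\varepsilon/\Lambda$. The running slacks are at least $-\varepsilon$ below $k$, and at least $-\varepsilon-4\Lambda Ck$ at $k$. Above $k$ they equal $c_a+i-\gamma\ge0$. Thus

$$g^*\ge\gamma-2\varepsilon-4\Lambda Ck\pi_k\ge\gamma-3\varepsilon.$$

The number returned is therefore within $3\varepsilon$ of $g^*$. The last assertion follows from Theorem 5.1(a). ∎
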